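# Last Panelist Standing: A Short Proof of the Dimension Bounds for Alternate Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A citizens' assembly can protect its demographic quotas against dropouts by keeping $a$ *alternates* in reserve, chosen from a pool of $n$ volunteers. The main theorem of Assos, Baharav, Flanigan and Procaccia (2025) states that the two hypothesis classes associated with this choice have worst-case VC dimension and pseudodimension $\Theta(a\log n)$. We give a proof that needs no structure in the pool and no estimates, and that treats both classes at once. It also determines both dimensions exactly: they equal $\lfloor\log_2\binom na\rfloor$ for all $n\ge a\ge1$.

## 1 Introduction

A citizens' assembly is a panel drawn by lot, subject to quotas that make it resemble the population. When panelists withdraw at the last minute, the quotas may fail. Assos et al. [2025] study how to choose alternates in advance so that the panel can be repaired. Their algorithm, ERM-Alts, samples dropout scenarios and picks the alternates that do best on the sample.

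**State of the art: a block construction.** Assos et al. view each alternate set as a function that maps a set of dropouts to the quota violation left after the best repair. Their main theorem ("Main VC, Pdim Bounds", Section 3.2 of their paper) bounds the dimension of this class of functions, for a binary and for a linear measure of violation.

The upper bound is a count, and the work lies in the lower bound. They divide the features into $a$ nearly equal blocks and create a pool member for every bit pattern on every block. A binomial estimate controls the size of the pool. Each labeling is then realized block by block, and a further threshold argument passes from VC dimension to pseudodimension. The resulting lower bound is $\lfloor\log\binom na\rfloor-2a$. (Throughout, $\log$ has base 2.)

> ***Research question:*** *Is there a direct reason why the counting bound is tight?*

**Key challenge.** To shatter $d$ dropout sets, we need an alternate set for each of $2^d$ labelings. Matching the counting bound may therefore use nearly every alternate set. These sets overlap heavily, yet we must prescribe their behavior independently.

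**Approach: one quota per labeling.** We assign alternate sets to labelings *arbitrarily* and write the quotas afterwards. The requirement "include someone from outside $A$" rules out $A$ and no other set of the same size. So a single quota can dictate the behavior of one alternate set without affecting the others.

**Contributions.** In **Section 3**, we prove the main theorem in exact form. The entire proof is in Section 3.1 and uses only the definitions. We then record the sample complexity of ERM-Alts.

In **Section 4**, which is independent of that proof, we condense the argument of Assos et al. for robustness to errors in the dropout probabilities. We also show that their bound needs the relaxation under which they prove it, a point they left open.

**Related work.** The closest work is Assos et al. [2025], whose proof is the only earlier one we know. From it we keep the counting upper bound, the use of "at least one" quotas, and the observation that the two measures of violation vanish together. Their block construction parallels Littlestone's [1988] lower bound for short monotone disjunctions. Excluding one solution per constraint is also an old idea, familiar from the canonical conjunctive normal form and from the canonical cuts of Balas and Jeroslow [1972]. The sampling argument in Section 3.2 is the standard one for finite classes; see Kleywegt et al. [2002]. In later work, Gambhir et al. [2025] study the selection of the panel itself against adversarial dropouts.

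## 2 Model

We use the model of Assos et al. An ***instance*** $\mathcal I$ has a ***panel*** $K$, a disjoint ***pool*** $N$ of $n$ agents, a ***budget*** $a$, and a finite set $F$ of ***features*** $f:K\cup N\to V_f$. Let $FV$ be the set of pairs $(f,v)$ with $v\in V_f$. Each pair has integer ***quotas*** $0\le l_{f,v}\le u_{f,v}$, where $u_{f,v}>0$.

For a set of agents $X$, let $X_{f,v}$ be the number of $i\in X$ with $f(i)=v$. The set $X$ *satisfies the quotas* if $l_{f,v}\le X_{f,v}\le u_{f,v}$ for every pair. The panel $K$ is required to do so. We write $\mathfrak I(n,a)$ for the collection of all instances with pool size $n$ and budget $a$. The panel size and the number of features are unrestricted.

**Evaluating an alternate set.** The ***binary deviation*** $dev^{0/1}(X)$ is $0$ if $X$ satisfies the quotas and $1$ otherwise. The ***linear deviation*** is
$$dev^{\ell_1}(X)=\sum_{(f,v)\in FV}\frac{\operatorname{dist}\big(X_{f,v},\,[l_{f,v},u_{f,v}]\big)}{u_{f,v}}.$$
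Both are nonnegative, and both vanish exactly when $X$ satisfies the quotas.

An ***alternate set*** is a set $A\subseteq N$ of size $a$. After a ***dropout set*** $D\subseteq K$ leaves, the best repair from $A$ has deviation
$$h_A^{dev}(D)=\min_{R\subseteq A,\ |R|\le|D|}dev\big((K\setminus D)\cup R\big).$$
As $A$ varies, these functions form the classes $\mathcal H^{0/1}(\mathcal I)$ and $\mathcal H^{\ell_1}(\mathcal I)$.

**Dimensions.** Write $[d]=\{1,\dots,d\}$. A class $\mathcal H$ *shatters* $D_1,\dots,D_d$ with thresholds $r_1,\dots,r_d$ if, for every $T\subseteq[d]$, some $h\in\mathcal H$ satisfies
$$h(D_i)>r_i\iff i\in T\qquad\text{for all }i\in[d].$$
The ***pseudodimension*** $\mathrm{Pdim}(\mathcal H)$ is the largest $d$ for which such points and thresholds exist. For a $\{0,1\}$-valued class, the ***VC dimension*** $\mathrm{VC}(\mathcal H)$ is defined in the same way with all thresholds equal to $0$.

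**Dropouts.** Given $\rho\in[0,1]^K$, each panelist $i$ joins $D$ independently with probability $\rho_i$. The ***loss*** of $A$ is $L^{dev}(A;\rho)=\mathbb E[h_A^{dev}(D)]$. ERM-Alts draws $s$ independent dropout sets and returns an $A$ that minimizes the average of $h_A^{dev}$ over them.

## 3 Dimension and sample complexity of alternate selection

### 3.1 The VC dimension of $\mathcal H^{0/1}$ and the pseudodimension of $\mathcal H^{\ell_1}$

**Theorem 3.1 (Exact VC and Pdim).** *For all integers $n\ge a\ge1$,*
$$\max_{\mathcal I\in\mathfrak I(n,a)}\mathrm{VC}\big(\mathcal H^{0/1}(\mathcal I)\big)=\max_{\mathcal I\in\mathfrak I(n,a)}\mathrm{Pdim}\big(\mathcal H^{\ell_1}(\mathcal I)\big)=\left\lfloor\log\binom na\right\rfloor.$$

*Proof: Upper bounds.* Shattering $d$ points takes $2^d$ different functions, and each class has at most $\binom na$. ∎

*Proof: Lower bounds.* Let $d=\lfloor\log\binom na\rfloor$.

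**The instance.** Let $K=[d+a]$, and let $N$ consist of $n$ other agents. Since $2^d\le\binom na$, we can choose distinct alternate sets $A_S$, one for each $S\subseteq[d]$. For each $S$, impose

> **Rule $S$:** at least one member must come from outside $S\cup A_S$.

Formally, this is a binary feature equal to $0$ on $S\cup A_S$ and $1$ elsewhere. Its lower quotas are $0$ for value $0$ and $1$ for value $1$, and both upper quotas are $|K|$. No repaired panel is larger than $K$, so only the rules matter. The panel $K$ obeys every rule because it contains agent $d+1$.

**The shattered sets.** For $i\in[d]$, let $D_i=K\setminus\{i\}$, so that $i$ is the only panelist who stays. Fix $T\subseteq[d]$ and try to repair the panel from $A_T$.

- If $i\in T$, then every repaired panel $\{i\}\cup R$ lies inside $T\cup A_T$ and breaks Rule $T$.
- If $i\notin T$, take $R=A_T$, which is allowed because $|D_i|=d+a-1\ge a$. Agent $i$ fulfills Rule $T$. For $S\ne T$, the sets $A_T$ and $A_S$ are distinct and equally large, so some pool member lies in $A_T\setminus A_S$. That member fulfills Rule $S$.

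Hence, for either deviation, $h^{dev}_{A_T}(D_i)>0$ if and only if $i\in T$. Both classes shatter $D_1,\dots,D_d$ with thresholds $0$. ∎

**The asymptotic form.** Assos et al. state the value as $\Theta(a\log n)$. Since $(n/a)^a\le\binom na\le n^a$, Theorem 3.1 places it between $\lfloor a\log(n/a)\rfloor$ and $a\log n$. It is therefore always $O(a\log n)$, and it is $\Theta(a\log n)$ when $a\le n^{1-c}$ for a fixed $c>0$.

Some such reading of their statement is necessary, since $a=n$ leaves one alternate set and dimension $0$. Their own step from $a(\log n-\log a-2)-1$ to $\Omega(a\log n)$ uses the same condition implicitly. Being exact, Theorem 3.1 gives their statement in every regime where it holds, and it improves their explicit lower bound by $2a$.

### 3.2 Sample complexity of ERM-Alts

The guarantee for the algorithm needs only the number of alternate sets. Let $B=1$ for the binary deviation and $B=|FV|$ for the linear deviation.

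**Proposition 3.2 (Sample complexity).** *Let $\varepsilon>0$, $\delta\in(0,1)$, and $s\ge 2B^2\varepsilon^{-2}\big(a\ln n+\ln(2/\delta)\big)$. With probability at least $1-\delta$, ERM-Alts returns an alternate set whose loss is within $\varepsilon$ of the minimum.*

*Proof.* The choice $R=\emptyset$ violates no upper quota, so each term of its linear deviation is at most $l_{f,v}/u_{f,v}\le1$. Thus $h_A^{dev}$ takes values in $[0,B]$.

Hoeffding's [1963] inequality says that the average of $s$ i.i.d. variables in $[0,B]$ differs from its mean by more than $t$ with probability at most $2e^{-2st^2/B^2}$. Apply it with $t=\varepsilon/2$ to each of the at most $n^a$ alternate sets. With probability at least $1-\delta$, every sample average is within $\varepsilon/2$ of the corresponding loss, and the claim follows. ∎

Assos et al. state their linear bound without the factor $B^2$, which corresponds to deviations scaled to $[0,1]$. For unscaled deviations a scale factor is needed, because repeating every feature $m$ times multiplies all linear losses by $m$.

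## 4 Robustness to errors in the dropout probabilities

For their robustness results, Assos et al. remove the cap $|R|\le|D|$. Let
$$g_A(D)=\min_{R\subseteq A}dev^{\ell_1}\big((K\setminus D)\cup R\big),\qquad\mathcal L(A;\rho)=\mathbb E[g_A(D)].$$
Proposition 3.2 holds for this loss with the same proof.

The next theorem is their Theorem 4.2. We follow their plan of changing one probability at a time, with a slope computation in place of their coupling.

**Theorem 4.1 (Linear loss upper bound; Assos et al.).** *Suppose $\|\rho-\tilde\rho\|_\infty\le\gamma$. Let $\tilde A$ be the output of ERM-Alts for $\mathcal L$, run on $\tilde\rho$ with $s$ as in Proposition 3.2. With probability at least $1-\delta$, every alternate set $A$, including the output of a run on $\rho$, satisfies*
$$\mathcal L(\tilde A;\rho)-\mathcal L(A;\rho)\le2\gamma|FV|+\varepsilon.$$

*Proof.* For fixed $R$, moving panelist $i$ into or out of $D$ changes one count per feature by $1$. Distance to an interval is $1$-Lipschitz, so the deviation changes by at most $w_i=\sum_f1/u_{f,f(i)}$. The same bound holds for $g_A$, because the range of $R$ does not depend on $D$.

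The loss $\mathcal L(A;\rho)$ is affine in $\rho_i$, with slope $\mathbb E[g_A(D\cup\{i\})-g_A(D\setminus\{i\})]\in[-w_i,w_i]$. So for every $A$,
$$|\mathcal L(A;\rho)-\mathcal L(A;\tilde\rho)|\le\gamma\sum_{i\in K}w_i=\gamma\sum_{(f,v)\in FV}\frac{K_{f,v}}{u_{f,v}}\le\gamma|FV|.$$
By Proposition 3.2, with probability at least $1-\delta$ we have $\mathcal L(\tilde A;\tilde\rho)-\mathcal L(A;\tilde\rho)\le\varepsilon$ for all $A$. Replacing $\tilde\rho$ by $\rho$ in both terms costs at most $2\gamma|FV|$. ∎

In a footnote, Assos et al. leave open whether this bound holds with the cap in place. It does not, because extra dropouts free up seats.

**Proposition 4.2 (Failure under the cap).** *For every $\gamma\in(0,1]$, there are an instance with $|FV|=8$ and vectors with $\|\rho-\tilde\rho\|_\infty\le\gamma$ such that the unique minimizer of $L^{\ell_1}(\cdot\,;\tilde\rho)$ has loss $1$ above the minimum under $\rho$.*

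*Proof.* Take binary features $f_0,f_1,f_2,f_3$, and say that an agent *has* a feature if its value is $1$. Require exactly one member to have each feature, and give value $0$ the quotas $[0,|K|]$.

The panel consists of $x$, who has $f_1,f_2,f_3$; of $y$, who has $f_0$; and of $t$ agents who have none. Under both vectors, $x$ always drops out and $y$ never does. The other $t$ agents drop out with probability $0$ under $\rho$ and $\gamma$ under $\tilde\rho$. The pool consists of $p_1,p_2,p_3$, where $p_j$ has only $f_j$, and of $q$, who has all four features. Let $a=3$.

An alternate set containing $q$ omits some $p_j$. Any repair using $q$ exceeds the quota for $f_0$, any other repair misses $f_j$, and $R=\{q\}$ has deviation $1$. Such a set therefore has loss $1$ under both vectors.

The only other alternate set is $\{p_1,p_2,p_3\}$, whose best repair has deviation $\max\{0,3-|D|\}$. Its loss is $2$ under $\rho$, and under $\tilde\rho$ it tends to $0$ as $t\to\infty$. Taking $t$ large proves the claim. ∎

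With enough samples, ERM-Alts returns an exact minimizer with high probability, by Proposition 3.2. The capped version of Theorem 4.1 thus fails whenever $16\gamma+\varepsilon<1$.

## 5 Discussion

The proof of Theorem 3.1 uses only that the deviation is nonnegative and vanishes exactly when the quotas hold. The same formula therefore gives the worst-case pseudodimension for any such measure, including the largest quota violation and the number of violated quotas.

**Future work: few features.** Our instance has $2^d$ features, while the block construction has fewer than $d$. The main theorem places no limit on this number. However, Assos et al. also give separate bounds in terms of $|F|$, and our construction does not replace theirs for that purpose. It would be interesting to know how many features are needed to reach dimension exactly $\lfloor\log\binom na\rfloor$.
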